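# A short proof of Zolezzi's well posedness theorem for optimal control problems

Claude

*Autonomous unpublished manuscript*

Zolezzi proved that a free end point control problem, with compact control region and data smooth in the state, is well posed under perturbations of the initial state if four conditions hold. They are differentiability of the value function, uniqueness of the maximizer of the Hamiltonian, determination of optimal controls by the initial adjoint state, and lower closure. We derive this theorem and its partial converse from one elementary estimate for the increment of the cost. Of the value function, the theorem then requires only partial derivatives at the given initial state.

## Introduction

Let $T>0$, $p^\star\in R^N$ and a nonempty compact set $U\subset R^M$ be given. Let $X$ be the set of measurable controls $u:[0,T]\to U$, identified when equal a.e., with the strong convergence of $L^1$. For $p$ in a closed ball $L$ of positive radius around $p^\star$, put

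$$I(u,p)=\int_0^T f(y,u)\,dt,\qquad V(p)=\inf\{I(u,p):u\in X\},\tag{1}$$

where the state $y=y(u,p)$ solves

$$\dot y=g(y,u)\ \text{ a.e. in }[0,T],\qquad y(0)=p.\tag{2}$$

A control is called *optimal* if it minimizes $I(\cdot,p^\star)$. Given $p_n\to p^\star$, a sequence $u_n\in X$ is *asymptotically minimizing* if

$$I(u_n,p_n)-V(p_n)\to0.\tag{3}$$

Following Zolezzi 1994, we call the problem *well posed* if $V$ is finite on $L$, there is exactly one optimal control, and all asymptotically minimizing sequences, for all choices of $p_n\to p^\star$, converge to it in $X$.

The main result of that paper, its theorem 3, gives sufficient conditions for well posedness. Its proof verifies the hypotheses of an abstract criterion established in Zolezzi 1995. Along the way it invokes the maximum principle and a theorem on integral functionals from Zolezzi 1980.

Our purpose is to give a proof that uses none of these three results. We integrate by parts once, to compare the costs of two processes, and then make three choices of the second process. A needle variation gives the maximum condition. A change of the initial state gives uniqueness. An asymptotically minimizing sequence gives convergence.

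Section 1 contains the comparison estimate. In section 2 we prove the theorem, with a weaker hypothesis on $V$, and its partial converse. In section 3 we compare the two proofs and show by an example that the weakening is strict.

The ingredients have a long history. Expressing the increment of the cost through the Hamiltonian, and deducing the maximum principle from it, is the method of Rozonoer 1959. The relation between the adjoint state and the gradient of $V$ is classical; see Clarke, Vinter 1987 for a nonsmooth version and Cannarsa, Frankowska 1991 for its connection with uniqueness. The idea of obtaining convergence of the controls from convergence of the integrated Hamiltonian is taken from Zolezzi 1994, which extends Fleming, Rishel 1975, ch. VI, section 9. For finite $U$, Coron, Deng, Zhang 2026 use uniqueness of Hamiltonian maximizers to obtain compactness and existence without convexity.

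## 1. The increment of the cost

Throughout the paper we make Zolezzi's standing assumption:

$$\begin{aligned}&f,\ g,\ f_x,\ g_x\text{ are continuous on }R^N\times U,\ \ U\text{ is compact},\\&|g(x,w)|\le a+b|x|\ \text{ for some constants }a,b.\end{aligned}\tag{4}$$

A prime denotes transposition. Put $h(x,\eta,w)=\eta'g(x,w)-f(x,w)$. To any $u\in X$, with state $y=y(u,p^\star)$, we attach the adjoint state $q$, which solves the linear problem

$$\dot q=-h_x(y,q,u)=-g_x(y,u)'q+f_x(y,u),\qquad q(T)=0,\tag{5}$$

and the functions

$$H(t,w)=h(y(t),q(t),w),\qquad G(t,w)=H(t,u(t))-H(t,w).$$

The Hamiltonian $H$ is continuous on $[0,T]\times U$.

By (4) and Gronwall's lemma, (2) has a unique solution on $[0,T]$ for all $u\in X$ and $p\in L$, and all states and adjoint states take values in one closed ball $B$. In particular $V$ is finite on $L$. Let $\omega$ be a nondecreasing modulus of continuity of $h_x$ on the compact set $B\times B\times U$. The letter $C$ denotes constants independent of the controls and of $p\in L$.

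**LEMMA 1** *Assume (4). Let $u,v\in X$ and $p\in L$, and let $y,q,G$ be attached to $u$. Put*

$$z=y(v,p),\qquad \delta=\max_{[0,T]}|z-y|,\qquad d=|p-p^\star|+\operatorname{meas}\{v\ne u\}.$$

*Then*

$$I(v,p)-I(u,p^\star)=-q(0)'(p-p^\star)+\int_0^TG(t,v(t))\,dt+R,\tag{6}$$

*where*

$$|R|\le C\,[\delta+\omega(\delta)]\,d,\qquad \delta\le Cd.\tag{7}$$

*Thus $R\to0$ as $\delta\to0$, since $d$ is bounded, and $R=o(d)$ as $d\to0$. Both limits are uniform in $u,v,p$.*

PROOF. Let $E=\{v\neq u\}$. Since $g$ and $g_x$ are bounded on $B\times U$, we have $|\dot z-\dot y|\le C|z-y|+C\,1_E$. Gronwall's lemma gives $\delta\le Cd$.

By the definition of $h$,

$$f(z,v)-f(y,u)=q'(\dot z-\dot y)+h(y,q,u)-h(z,q,v).$$

Integrate over $[0,T]$, treating the first term on the right by parts with (5). This gives (6) with

$$R=\int_0^T\big[h(y,q,v)-h(z,q,v)+h_x(y,q,u)'(z-y)\big]\,dt.$$

By the mean value theorem, the integrand at time $t$ equals $[h_x(y,q,u)-h_x(\xi,q,v)]'(z-y)$ for some $\xi$ between $y(t)$ and $z(t)$. Its absolute value is at most $C\delta$ on $E$, and at most $\omega(\delta)\delta$ off $E$. Therefore

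$$|R|\le C\delta\operatorname{meas}E+T\omega(\delta)\,\delta\le C[\delta+\omega(\delta)]\,d.\qquad ■$$

The case $v=u$ reads

$$I(u,p)-I(u,p^\star)=-q(0)'(p-p^\star)+o(|p-p^\star|),\quad\text{uniformly in }u\in X.\tag{8}$$

## 2. Well posedness

As in Zolezzi 1994, the *lower closure property* means the following. Whenever $u_n$ is asymptotically minimizing for some $p_n\to p^\star$, and a subsequence of $y(u_n,p_n)$ converges weakly in $W^{1,1}(0,T)$, its limit is $y(u,p^\star)$ for some optimal control $u$.

**THEOREM 2** *The problem is well posed under (4) and the following conditions:*

$$\text{the partial derivatives of }V\text{ exist at }p^\star;\tag{9}$$

$$\text{for each optimal control, }H(t,\cdot)\text{ has only one maximizer on }U\text{ for a.e. }t;\tag{10}$$

$$\text{optimal controls whose adjoint states agree at }t=0\text{ are equal};\tag{11}$$

$$\text{lower closure holds.}\tag{12}$$

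Conditions (10), (11), (12) are (15), (16), (17) of Zolezzi 1994. In place of (9), that paper requires $V$ to be Gâteaux differentiable in a neighborhood of $p^\star$, with gradient continuous at $p^\star$. Hence theorem 2 contains its theorem 3.

PROOF. *Step 1: if $u$ is optimal, then $G(t,\cdot)\ge0$ on $U$ for a.e. $t$.*

Let $t\in(0,T)$ be a Lebesgue point of $s\mapsto H(s,u(s))$, and let $w\in U$. Apply lemma 1 with $p=p^\star$, taking $v=w$ on $[t,t+\varepsilon]$ and $v=u$ elsewhere. Then $d\le\varepsilon$, so

$$0\le I(v,p^\star)-I(u,p^\star)=\int_t^{t+\varepsilon}G(s,w)\,ds+o(\varepsilon).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $H(\cdot,w)$ is continuous, we get $G(t,w)\ge0$.

*Step 2: there is at most one optimal control.*

If $u$ is optimal, the nonnegative function $I(u,\cdot)-V$ vanishes at $p^\star$. Its partial derivatives there exist by (8) and (9), so they are zero. Thus $q(0)=-\nabla V(p^\star)$ for every optimal control, and (11) gives uniqueness.

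*Step 3: every asymptotically minimizing sequence has a subsequence converging in $X$ to an optimal control.*

Let $u_n,p_n$ satisfy (3). The states $y(u_n,p_n)$ and their derivatives are uniformly bounded. By Ascoli's theorem and weak compactness in $L^2$, a subsequence converges uniformly and weakly in $W^{1,1}$. By (12), its limit is the state of an optimal control $u$.

Apply lemma 1 to this $u$, with $v=u_n$ and $p=p_n$. Along the subsequence $\delta\to0$, so $R\to0$. Using in turn (6), then (3) with $V(p_n)\le I(u,p_n)$, and then (8), we obtain

$$\begin{aligned}\int_0^TG(t,u_n(t))\,dt&=I(u_n,p_n)-I(u,p^\star)+o(1)\\&\le I(u,p_n)-I(u,p^\star)+o(1)=o(1).\end{aligned}$$

The integrands are nonnegative by step 1, so they tend to zero in $L^1$, and a.e. along a further subsequence. Hence, for a.e. $t$, every cluster point $w$ of $u_n(t)$ satisfies $G(t,w)=0$. By step 1, both $w$ and $u(t)$ maximize $H(t,\cdot)$, so $w=u(t)$ by (10). Since $U$ is compact, $u_n\to u$ a.e., and in $L^1$ by bounded convergence.

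Step 3, applied to a minimizing sequence with $p_n=p^\star$, yields an optimal control $u^\star$, which is unique by step 2. By step 3 again, every subsequence of an asymptotically minimizing sequence has a further subsequence converging to $u^\star$. So the whole sequence converges to $u^\star$. ■

The same lemma gives the partial converse, which is theorem 4 of Zolezzi 1994. We use the usual two-sided estimate for a minimum function, as in Danskin 1967.

**THEOREM 3** *Assume (4), and let the problem be well posed. Then $V$ has Fréchet gradient $-q(0)$ at $p^\star$, where $q$ is the adjoint state of the optimal control.*

PROOF. Let $u$ be the optimal control and $y$ its state. Let $p_n\to p^\star$ with $r_n=|p_n-p^\star|>0$, and choose $u_n$ with $I(u_n,p_n)\le V(p_n)+r_n^2$. By well posedness, $u_n\to u$ in $X$. Let $y_n=y(u_n,p^\star)$, and let $q_n$ be the adjoint state of $u_n$. By (8) and its uniformity,

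$$V(p_n)-V(p^\star)\le I(u,p_n)-I(u,p^\star)=-q(0)'(p_n-p^\star)+o(r_n),$$

$$V(p_n)-V(p^\star)\ge I(u_n,p_n)-r_n^2-I(u_n,p^\star)=-q_n(0)'(p_n-p^\star)+o(r_n).$$

It remains to show that $q_n(0)\to q(0)$. Gronwall's lemma, applied to (2) and (5), gives

$$\max|y_n-y|\le C\int_0^T|g(y,u_n)-g(y,u)|\,dt,$$

$$\max|q_n-q|\le C\int_0^T|h_x(y_n,q,u_n)-h_x(y,q,u)|\,dt.$$

The first integrand is bounded and tends to zero in measure, so $y_n\to y$ uniformly. The second integrand then has the same two properties, so $q_n\to q$ uniformly. ■

**COROLLARY 4** *Under (4), (10) and (12), the following are equivalent:*

*(a) the problem is well posed;*

*(b) (11) holds and $V$ is Fréchet differentiable at $p^\star$;*

*(c) (9) and (11) hold;*

*(d) there is at most one optimal control.*

PROOF. Theorem 3 shows that (a) implies (b), since (11) is automatic when the optimal control is unique. Clearly (b) implies (c), and step 2 shows that (c) implies (d). The rest of the proof of theorem 2 uses neither (9) nor (11), so (d) implies (a). ■

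## 3. Remarks and examples

### 3.1. Comparison with the original proof

The proof in Zolezzi 1994 is the only one we know for the theorem in this generality; we have not examined the later account in Zolezzi 2000. We keep from the original proof the compactness of the states, the identification of $\nabla_pI(u,p^\star)$ with $-q(0)$, and the use of the integrated Hamiltonian. The following parts are no longer needed.

- **The abstract criterion.** Step 2 and the subsequence argument take its place. No gradient is evaluated away from $p^\star$, which is why (9) suffices.
- **The verification of its regularity hypotheses.** We need neither the variational equation nor joint continuity of $I$ and $\nabla_pI$. The Lipschitz estimate for $V$ is replaced by the inequality $V(p_n)\le I(u,p_n)$.
- **The maximum principle as an outside result.** It is step 1.
- **The theorem on integral functionals.** Since $G\ge0$, convergence of the integrals gives convergence a.e. along a subsequence, and compactness of $U$ does the rest.

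Apart from lemma 1, the proof of theorem 2 rests only on basic facts about ordinary differential equations, integration and compactness.

### 3.2. Tikhonov well posedness

Restricting the definition to $p_n=p^\star$ gives well posedness in the sense of Tikhonov 1966. Under (4) the two notions coincide for the present perturbations. Indeed, by (8) and the uniform bound on $q(0)$, we have $I(\cdot,p)\to I(\cdot,p^\star)$ uniformly on $X$ as $p\to p^\star$. Hence every asymptotically minimizing sequence is a minimizing sequence for $I(\cdot,p^\star)$.

### 3.3. An example

Condition (9) is strictly weaker than the original differentiability hypothesis, even when all the other assumptions hold. Let

$$N=2,\quad M=1,\quad T=1,\quad U=[-1,1],\quad p^\star=0,$$

$$g=0,\qquad f(x,w)=w^4-2x_1w^2-x_2w.$$

The states are constant, so $V(p)=\min\{f(p,w):w\in U\}$. The only optimal control is $u=0$, and $H(t,w)=-w^4$. Thus (4), (10), (11) and (12) hold. For small $|s|$ and $|r|$,

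$$V(s,0)=-(\max\{s,0\})^2,\qquad V(0,r)=-3\,(|r|/4)^{4/3}.$$

So (9) holds, and theorem 2 applies.

On the other hand, for small $s>0$ the choices $w=\pm\sqrt s$ give

$$V(s,r)\le V(s,0)-\sqrt s\,|r|.$$

Therefore $V$ has no partial derivative in $r$ at $(s,0)$, and it is Gâteaux differentiable in no neighborhood of $p^\star$.
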